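# A Subexponential Algorithm for Local Optima of L1-norm Kernel PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that computes an exact, strict local optimum of L1-norm kernel PCA in subexponential time for every kernel matrix. Kim and Klabjan proved that the fixed-point iteration for this problem terminates and converges linearly, but their rate, like later ones, contains a constant that depends on the data. Our bounds depend only on the number $n$ of observations and the rank $r$ of the kernel matrix. A deterministic version of the algorithm uses $2^{O(\sqrt{n\log n})}$ arithmetic operations. A randomized version, whose output is always correct, uses $n^{O(\sqrt r)}$ operations in expectation. The previous worst-case bounds known to us are exponential in $n$ or have an exponent linear in $r$. Both versions use only the kernel matrix, accept any starting point, and return a solution at least as good as that point. We also show that the fixed-point iteration has no comparable guarantee: it can need $\max\{2,n/(3r)\}^{r-1}$ iterations merely to halve its optimality gap.

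## 1 Introduction

Principal component analysis (PCA) describes a data set by the directions along which it is most dispersed. Kernel PCA [1] looks for these directions after mapping the data to a feature space, and L1-norm PCA [2] measures dispersion by absolute values so that outliers carry less weight. Their combination, L1-norm kernel PCA, is NP-hard [3], and one usually settles for a local optimum. Two kinds of methods are available.

**Local methods.** Kim and Klabjan [4] analyze the iteration $c\leftarrow\operatorname{sgn}(Kc)$, where $K$ is the $n\times n$ kernel matrix. They show that it stops after finitely many steps and that the optimality gap after $k$ steps is at most $\rho^k$ times the initial gap. Here $\rho<1$ is a maximum over sign vectors of a quantity depending on $K$, and no lower bound on $1-\rho$ is given.

**Enumeration.** If $K$ has rank $r$, a global optimum can be found by listing $O(n^{r-1})$ sign vectors [5], [6]. This bound holds for all data, but it makes no use of the fact that a local optimum would suffice.

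We show that a local optimum can be found with the square root of this exponent, up to a constant factor. Our algorithm corrects signs recursively, from the longest feature vectors to the shortest. Each recursive call begins with a limited search, after which all of its subproblems but one are much smaller than the call itself.

The contributions of this paper are as follows.

1. We find a strict local optimum deterministically in $2^{O(\sqrt{n\log n})}$ operations (Theorem 1). No assumption on conditioning, margins or general position is made.

2. With randomization we find one in $n^{O(\sqrt r)}$ expected operations (Theorem 2). For the linear kernel in dimension $d$ this is $n^{O(\sqrt d)}$. Theorems 1 and 2 give a rate of convergence that does not depend on the entries of $K$ (Corollary 1).

3. We show that a different algorithm is needed for such bounds. With the initialization of [4], the fixed-point iteration takes $\Theta(n^{r-1})$ steps in the worst case for fixed $r$, and $2^{\Omega(n)}$ steps when the rank is unrestricted (Theorem 3).

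Section 2 discusses earlier work. Section 3 expresses local optimality in terms of sign vectors. The algorithm is described in Section 4 and analyzed in Section 5, and Section 6 contains the lower bound for the fixed-point iteration.

## 2 Related Work

The fixed-point iteration was introduced by Kwak [2] and extended to several components by Nie et al. [7]. Its kernel form and its linear rate are due to Kim and Klabjan [4], whose convergence theorems are our starting point. Wang, Liu and So [8] prove linear convergence of a proximal method through a Kurdyka–Łojasiewicz inequality. They also note that the local optimality proof in [4] treats the objective as smooth. Yang [9] bounds the number of steps of several such methods by the optimal value divided by a data-dependent quantity or a sufficiently small proximal parameter. The papers [8], [9] cover several components at once and give first-order conditions. We treat one component, as in [4], and obtain true local optimality within a bound that is uniform over all inputs.

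Markopoulos et al. [10] flip one sign at a time. Their formula for the gain of a flip, which we use in Proposition 2, implies that a local optimum can be reached with at most $n^2\max_iK_{ii}/(4\min_iK_{ii})$ flips. The problem is therefore easy when the feature vectors have comparable lengths. Our bounds hold for arbitrary lengths.

The exact algorithms of [5], [6] enumerate the vertices of a zonotope. Das et al. [11] recently proved that the exponent of such enumeration is essentially optimal for global maximization under the Exponential Time Hypothesis; see also [12]. McCoy and Tropp [3] obtain a constant-factor approximation by semidefinite programming, which need not be locally optimal. For local search on the $n$-cube in general, the sampling method of Aldous [13] takes $2^{n/2}$ steps up to a polynomial factor. We know of no earlier algorithm that finds an exact local optimum of L1-norm PCA on all inputs in time $2^{o(n)}$ or $n^{o(r)}$.

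Three ideas in our proofs come from other settings. Paying for a bounded search so that later recursive calls become smaller is the principle of the parity game algorithm of Jurdziński, Paterson and Zwick [14]. Our randomized search samples from a determinantal point process [15], and Lemma 4 is a regularized form of a loss bound of Dereziński and Warmuth [16]. Finally, exponentially long runs are known for symmetric threshold networks [17] and for $k$-means [18], [19]. Section 6 borrows the restart principle of the $k$-means constructions.

## 3 Sign-Vector Formulation

Let $n\ge2$, and let $\phi_i=\Phi(a_i)$, $i\in[n]$, be the feature vectors in a real Hilbert space. As in [4], we assume that the kernel matrix $K_{ij}=\phi_i^T\phi_j$ has a positive diagonal. Its rank is $r$. The problem is
$$
\text{maximize}\quad f(x)=\sum_{i=1}^n|\phi_i^Tx|\qquad\text{subject to}\quad\|x\|=1. \tag{1}
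$$
We put $\operatorname{sgn}(0)=1$. For $c\in\{-1,1\}^n$ let
$$
y(c)=\sum_{i=1}^nc_i\phi_i,\qquad Q(c)=\|y(c)\|^2=c^TKc.
$$
Index $i$ is *stable* at $c$ if $c_i(Kc)_i>0$, and $c$ is *stable* if every index is. The following characterization goes back in essence to [2]. The strict inequality in the definition matters, so we include a proof.

**Proposition 1.** *A unit vector $x$ is a local optimum of (1) if and only if $x=y(c)/\|y(c)\|$ for a stable $c$. In that case the optimum is strict and $f(x)=\sqrt{Q(c)}$.*

*Proof.* If $c$ is stable, then $Q(c)>0$ and $x=y(c)/\|y(c)\|$ satisfies $c_i\phi_i^Tx>0$ for all $i$. Hence $f(x')=y(c)^Tx'$ for $x'$ near $x$, and the Cauchy–Schwarz inequality shows that $x$ is a strict local optimum with value $\|y(c)\|$.

Conversely, let $x$ be a local optimum. If $\phi_j^Tx=0$, then $x_\pm=(x\pm t\phi_j)/\sqrt{1+t^2K_{jj}}$ are unit vectors, and for small $t>0$
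$$
f(x_+)+f(x_-)\ge\frac{2f(x)+2tK_{jj}}{\sqrt{1+t^2K_{jj}}}>2f(x).
$$
This is impossible, so no $\phi_j^Tx$ vanishes. With $c_i=\operatorname{sgn}(\phi_i^Tx)$ we have $f(x')=y(c)^Tx'$ near $x$. The Lagrange condition gives $y(c)=\mu x$ with $\mu=f(x)>0$, and so $c_i(Kc)_i=\mu|\phi_i^Tx|>0$. ∎

Fix numbers $w_i$ with $\sqrt{K_{ii}}\le w_i\le2\sqrt{K_{ii}}$, and define
$$
u_i=\frac{\phi_i}{w_i},\qquad G_{ij}=u_i^Tu_j=\frac{K_{ij}}{w_iw_j},\qquad s_i(c)=u_i^Ty(c)=\frac{(Kc)_i}{w_i}.
$$
Then $\|u_i\|\le1$. We call $s_i(c)$ the *score* of $i$. For $D\subseteq[n]$, let $\mathcal C(c,D)$ be the set of sign vectors that agree with $c$ outside $D$. The *sign update of $c$ on $D$* is the vector $c^+\in\mathcal C(c,D)$ with $c_i^+=\operatorname{sgn}(s_i(c))$ for all $i\in D$.

**Proposition 2.** *Let $w\ge0$ satisfy $w_i\le w$ for all $i\in D$, and let $c^+$ be the sign update of $c$ on $D$.*

*(i) If $i$ is not stable at $c$, flipping $c_i$ increases $Q$ by at least $w_i^2$.*

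*(ii) Every $c'\in\mathcal C(c,D)$ satisfies $\|y(c')-y(c)\|\le2nw$, and hence $|s_i(c')-s_i(c)|\le2nw$ for all $i$.*

*(iii) We have $Q(c^+)\ge Q(c)$, and $Q(c')\le Q(c^+)+4n^2w^2$ for every $c'\in\mathcal C(c,D)$.*

*Proof.* The gain of a flip is $4K_{ii}-4c_i(Kc)_i$, which gives (i). Part (ii) is the triangle inequality. For (iii), use the identity
$$
Q(c')=Q(c)+2\big(y(c')-y(c)\big)^Ty(c)+\|y(c')-y(c)\|^2. \tag{2}
$$
On $\mathcal C(c,D)$ the middle term equals $2\sum_{i\in D}(c_i'-c_i)w_is_i(c)$. It vanishes at $c$ and is largest at $c^+$. The last term lies between $0$ and $4n^2w^2$. ∎

## 4 Algorithm

We first describe the idea. Suppose that only the signs in a set $D$ may change, and let $w$ be the largest $w_i$ in $D$. An index whose score exceeds $2nw$ in absolute value can be settled at once, by Proposition 2(ii). Call the other indices of $D$ *active*. We stabilize the active indices with $w_i\le w/n$ recursively and correct the longer ones by single flips. Only polynomially many such flips can occur, but each one forces a new recursive call. Left alone, this recursion could have exponential size, and the search in line 4 is there to prevent that.

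---

**Algorithm 1.** *Input:* $K$ and any sign vector $c$, kept as a global variable. Run Stabilize$([n])$ and output $c$.

**Stabilize**$(D)$:

1. If $D=\emptyset$, return.
2. Set $w=\max_{i\in D}w_i$, $\ A=\{i\in D:|s_i(c)|\le2nw\}$, and $H=\{i\in A:w_i>w/n\}$.
3. Replace $c$ by its sign update on $D$.
4. Run Search$(A,w)$.
5. Run Stabilize$(A\setminus H)$.
6. While some $i\in H$ is not stable, flip one such $c_i$ and run Stabilize$(A\setminus H)$.

---

Search$(A,w)$ generates candidates in $\mathcal C(c,A)$ while holding $c$ fixed. At the end it replaces $c$ by the best candidate, if that increases $Q$. It depends on an integer $m\ge1$, chosen later, and on
$$
N=(48n^5)^2,\qquad\delta=w/N.
$$
We give two versions. Each comes with a *size function* $\Psi$ on subsets of $[n]$, which is nonnegative and monotone under inclusion.

**Deterministic search.** The size function is $\Psi(B)=|B|$. Let $A_0=\{i\in A:w_i>\delta\}$. If $|A_0|\ge m$, there are no candidates. Otherwise the candidates are the sign updates on $A\setminus A_0$ of all vectors in $\mathcal C(c,A_0)$.

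**Randomized search.** The size function is
$$
\Psi(B)=\ln\det(I+N^2G_B)=\ln\sum_{S\subseteq B}\det(N^2G_S), \tag{3}
$$
where $G_S$ is a principal submatrix and the empty determinant is $1$. All terms of the sum are nonnegative, so $\Psi$ is nonnegative and monotone. The search runs the following trial $24n\cdot3^m$ times independently.

---

**Algorithm 2.** One trial.

1. Draw $S\subseteq A$ with probability $\det(N^2G_S)\,e^{-\Psi(A)}$.
2. Independently for each $i\in S$, set $t_i=0$ with probability $1-1/n$. Otherwise draw $t_i$ uniformly from $\Gamma_i=\{s_i(c)+j\delta:j\in\mathbb Z,\ |j|\le2nN\}$.
3. Solve $G_S\alpha=(t_i-s_i(c))_{i\in S}$, and put $\hat s_i=s_i(c)+\sum_{j\in S}G_{ij}\alpha_j$ for $i\in A$.
4. The candidate is $\tilde c\in\mathcal C(c,A)$ with $\tilde c_i=\operatorname{sgn}(\hat s_i)$ for $i\in A$.

---

A trial thus guesses the scores of a good sign vector on $S$, mostly guessing zero, and interpolates the remaining scores.

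Step 1 can be carried out one index at a time. Suppose the indices in $S_0$ have been accepted and those in $U$ are undecided. The total weight of the sets between $S_0$ and $S_0\cup U$ is $\det\big(N^2G_{S_0\cup U}+\operatorname{diag}(\mathbf 1_U)\big)$, so each conditional probability is a ratio of two determinants. A trial therefore costs $O(n^4)$ operations.

We count arithmetic operations, comparisons and random draws with computed probabilities, once the $w_i$ are fixed. If $K$ is rational, the $w_i$ can be powers of two. All numbers then have polynomial bit length, so the bounds below hold for (expected) bit complexity up to a factor polynomial in the input length. Candidates are processed one at a time, and only polynomial space is needed.

## 5 Convergence Analysis

We first show that the algorithm is correct whatever the search returns. We then bound the size of the recursion when the searches succeed in a sense defined below, and prove that they do succeed.

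**Lemma 1.** *A call Stabilize$(D)$ terminates, changes only signs in $D$, never decreases $Q$, and returns with every index of $D$ stable. Its own line 6 makes fewer than $4n^4$ flips. The recursion has depth at most $n$.*

*Proof.* We use induction on $|D|$, the empty case being trivial. An index with $w_i=w$ belongs to $D\setminus A$ or to $H$. So $A\setminus H$ is a proper subset of $D$, which justifies the induction and bounds the depth. By Proposition 2, no step decreases $Q$.

After line 3, $Q$ can increase by at most $4n^2w^2$ during the call. Each flip in line 6 gains more than $w^2/n^2$, so there are fewer than $4n^4$ of them.

On return, the indices of $A\setminus H$ are stable because of the last recursive call, and those of $H$ because of the test in line 6. An index of $D\setminus A$ received in line 3 the sign of a score exceeding $2nw$ in absolute value. That entry of $c$ is not changed again, and by Proposition 2(ii) the score keeps its sign. ∎

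Consider a call with active set $A$ and scale $w$. For $c'\in\mathcal C(c,A)$, where $c$ is the vector at the start of line 4, define
$$
R(c')=\{i\in A:\ w_i\le\delta,\ |s_i(c')|\le\delta\}.
$$
We call $c'$ *crowded* if $\Psi(R(c'))>\Psi(A)-m$. The search *succeeds* if the vector $c$ that it leaves satisfies
$$
Q(c)\ge Q(c')-w^2/n^2\qquad\text{for every crowded }c'. \tag{4}
$$
In particular, it succeeds if no vector is crowded.

**Lemma 2.** *In a run in which every search succeeds, the number of calls is at most*
$$
(n+1)(4n^5)^J,\qquad J=24\left(\frac{\Psi([n])}{m}+1\right).
$$

*Proof.* Consider the tree of calls, giving a call with $D=\emptyset$ the active set $\emptyset$. An edge is *late* if the child is called from line 6. Along each edge the active set can only shrink, and the scale of a nonempty child is at most $1/n$ times that of its parent.

Take a call with active set $A$ and scale $w$, and a descendant reached from it by a path that starts with a late edge and has at least $24$ edges. We claim that the active set $A'$ of the descendant satisfies
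$$
\Psi(A')\le\Psi(A)-m. \tag{5}
$$
Let $c'$ be the sign vector on entry to the descendant. Since the search of the upper call, only signs in $A$ have changed, $Q$ has not decreased, and at least one flip has gained more than $w^2/n^2$. By (4), $Q(c')$ exceeds the value of every crowded vector. Hence $c'$ is not crowded, and it suffices to show $A'\subseteq R(c')$.

This is clear if $A'$ is empty. Otherwise the scale $w'$ of the descendant satisfies
$$
2nw'\le\frac{2w}{n^{23}}\le\frac{w}{2304\,n^{10}}=\delta,
$$
because $n^{13}\ge8192$. Every $i\in A'$ lies in $A$ and has $w_i\le w'\le\delta$ and $|s_i(c')|\le2nw'\le\delta$. This proves (5).

Now take a path from the root with $j$ late edges, and group them into consecutive blocks of $24$. The complete blocks span edge-disjoint segments of the path. By (5), the value of $\Psi$ on the active set drops by at least $m$ along each segment, and it never increases elsewhere. Thus $\lfloor j/24\rfloor m\le\Psi([n])$, and $j\le J$.

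A call is determined by its depth and by the late edges on its path. A late edge is specified by its position, with at most $n$ choices, and by which late child it leads to, with at most $4n^4-1$ choices. Padding the list with blanks to length $\lfloor J\rfloor$ leaves at most $4n^5$ choices per entry. There are $n+1$ possible depths. ∎

**Lemma 3.** *The deterministic search always succeeds.*

*Proof.* We have $R(c')\subseteq A\setminus A_0$, so no vector is crowded if $|A_0|\ge m$. Otherwise let $c^*\in\mathcal C(c,A)$ be arbitrary, and let $c'\in\mathcal C(c,A_0)$ agree with $c^*$ on $A_0$. Then $c^*\in\mathcal C(c',A\setminus A_0)$. By Proposition 2(iii), with $\delta$ in place of $w$, the candidate obtained from $c'$ has value at least $Q(c^*)-4n^2\delta^2\ge Q(c^*)-w^2/n^2$. ∎

**Theorem 1.** *Run Algorithm 1 with the deterministic search and $m=\lceil\sqrt{n\ln n}\,\rceil$. For every kernel matrix and every initial sign vector $c^0$, it stops after $2^{O(\sqrt{n\log n})}$ operations. Its output $c$ gives a strict local optimum $y(c)/\|y(c)\|$ of (1) with value at least $\sqrt{Q(c^0)}$.*

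*Proof.* The properties of the output follow from Lemma 1 and Proposition 1. By Lemmas 2 and 3 there are at most $(n+1)(4n^5)^{24(n/m+1)}$ calls. Each costs $2^mn^{O(1)}$ operations apart from its recursive calls. The logarithm of the total is $O(m+(n/m)\ln n+\ln n)=O(\sqrt{n\ln n})$. ∎

To analyze the randomized search we need to control the interpolation error. The next lemma is a variant of [16, Theorem 3.1], and we prove it in the form needed.

**Lemma 4.** *Let $(v_i)_{i\in A}$ be vectors with Gram matrix $V$, and let $b\in\mathbb R^A$. Draw $S\subseteq A$ with probability $\det V_S/\det(I+V)$. Let $z_S$ be the vector in the span of $(v_j)_{j\in S}$ with $v_j^Tz_S=b_j$ for $j\in S$. Then, for every $i\in A$ and every vector $z$,*
$$
\mathbb E\,(v_i^Tz_S-b_i)^2\le\|z\|^2+\sum_{j\in A}(v_j^Tz-b_j)^2. \tag{6}
$$

*Proof.* For $U\subseteq A$, the function $t\mapsto\det(V_U+t\,b_Ub_U^T)$ is affine with slope $\kappa_U=b_U^T\operatorname{adj}(V_U)b_U\ge0$, where $\kappa_\emptyset=0$. Expanding $\det(I+V+t\,bb^T)$ in principal minors and comparing slopes gives
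$$
\sum_{U\subseteq A}\kappa_U=\eta\det(I+V),\qquad\eta=b^T(I+V)^{-1}b.
$$
Suppose $\det V_S>0$ and $i\notin S$, and put $U=S\cup\{i\}$ and
$$
e=b_i-v_i^Tz_S=b_i-V_{iS}V_S^{-1}b_S.
$$
Eliminating the off-diagonal entries in row and column $i$ is a congruence of determinant one. It turns $V_U$ into $\operatorname{diag}(V_S,\sigma)$ with $\sigma\ge0$, and $b_U$ into $(b_S,e)$. Therefore
$$
\kappa_U=\sigma\kappa_S+e^2\det V_S\ge e^2\det V_S.
$$
The error is zero when $i\in S$, and $S\mapsto S\cup\{i\}$ is injective on the other sets. Summing over $S$ shows that the left side of (6) is at most $\eta$.

Finally, let $a=(I+V)^{-1}b$, and let $\ell$ be the right side of (6). By the Cauchy–Schwarz inequality,
$$
\eta=\Big(\sum_ja_jv_j\Big)^Tz+\sum_ja_j(b_j-v_j^Tz)\le\sqrt{a^T(V+I)a}\,\sqrt\ell=\sqrt{\eta\ell}.
$$
Hence $\eta\le\ell$. ∎

**Lemma 5.** *From any state, the randomized search fails with probability at most $16^{-n}$.*

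*Proof.* We may assume that a crowded vector exists. Let $c^*$ be one with the largest value of $Q$, and let $B=R(c^*)$. Put $t_i^*=0$ for $i\in B$. For $i\in A\setminus B$, let $t_i^*$ be a point of $\Gamma_i$ nearest to $s_i(c^*)$. The grid $\Gamma_i$ extends a distance $2nw$ on both sides of $s_i(c)$, so Proposition 2(ii) and the definition of $B$ give
$$
|t_i^*-s_i(c^*)|\le\delta\qquad\text{for all }i\in A. \tag{7}
$$
Let $p_i$ be the probability that step 2 of a trial, applied to $i$, produces $t_i^*$. Then $p_i\ge1-1/n$ for $i\in B$, and $p_i\ge1/(5n^2N)$ for all $i\in A$.

Let $\mathcal E$ be the event that $t_i=t_i^*$ for all $i\in S$. Keeping only the terms with $S\subseteq B$, and using (3) and the fact that $c^*$ is crowded, we get
$$
\mathbb P(\mathcal E)=e^{-\Psi(A)}\sum_{S\subseteq A}\det(N^2G_S)\prod_{i\in S}p_i\ \ge\ \Big(1-\frac1n\Big)^ne^{\Psi(B)-\Psi(A)}\ \ge\ \frac{e^{-m}}4. \tag{8}
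$$

Set $v_i=N\sqrt{p_i}\,u_i$ and $b_i=N\sqrt{p_i}\,(t_i^*-s_i(c))$. The summand in (8) is then $\det V_S$. Conditionally on $\mathcal E$, the set $S$ therefore has the distribution of Lemma 4. Moreover, on $\mathcal E$ we have $z_S=\sum_{j\in S}\alpha_ju_j$, and so
$$
v_i^Tz_S-b_i=N\sqrt{p_i}\,(\hat s_i-t_i^*).
$$
Apply (6) with $z=y(c^*)-y(c)$. We have $\|z\|\le2nw$, and (7) gives $|v_j^Tz-b_j|\le N\delta=w$. The right side of (6) is thus at most $5n^2w^2$, and
$$
\mathbb E\big[(\hat s_i-t_i^*)^2\mid\mathcal E\big]\le\frac{5n^2w^2}{N^2p_i}\le\frac{25n^4w^2}{N}.
$$
Together with (7), this yields for every $i\in A$
$$
\mathbb E\big[\,|\hat s_i-s_i(c^*)|\mid\mathcal E\big]\le\frac{5n^2w}{\sqrt N}+\frac wN\le\frac{6n^2w}{\sqrt N}=\frac{w}{8n^3}. \tag{9}
$$

Next we compare the candidate $\tilde c$ with $c^*$. Since $(\tilde c_i-c_i^*)\hat s_i\ge0$ for $i\in A$, identity (2) with base point $c^*$ gives
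$$
Q(c^*)-Q(\tilde c)\le-2\sum_{i\in A}(\tilde c_i-c_i^*)\,w_i\,s_i(c^*)\le4w\sum_{i\in A}|\hat s_i-s_i(c^*)|.
$$
The right side is nonnegative, and by (9) its conditional mean is at most $w^2/(2n^2)$. By Markov's inequality it is at most $w^2/n^2$ with conditional probability at least $1/2$.

One trial therefore produces a candidate satisfying (4) with probability at least $e^{-m}/8$. All $24n\cdot3^m$ trials fail with probability at most $e^{-3n}\le16^{-n}$. ∎

**Theorem 2.** *Run Algorithm 1 with the randomized search and $m=\lceil\sqrt r\,\ln n\rceil$. For every kernel matrix of rank $r$ and every initial sign vector $c^0$, it always stops, and its output gives a strict local optimum of (1) with value at least $\sqrt{Q(c^0)}$. The number of operations is $n^{O(\sqrt r)}$, both in expectation and with probability at least $1-4^{-n}$. The constant in the exponent is absolute.*

*Proof.* Termination and the properties of the output follow from Lemma 1 and Proposition 1, for all outcomes of the trials.

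Every flip strictly increases $Q$, and no step decreases it, so a run has fewer than $2^n$ flips. Deleting the late edges therefore splits the tree of calls into at most $2^n$ paths, each with at most $n+1$ calls. Thus every run has at most $(n+1)2^n\le4^n$ calls. By Lemma 5, each search fails with probability at most $16^{-n}$ given the past. All searches succeed with probability at least $1-4^{-n}$.

The matrix $G$ has rank $r$ and trace at most $n$, so
$$
\Psi([n])\le r\ln(1+nN^2)=O(r\ln n).
$$
Hence $J=O(\sqrt r)$ in Lemma 2, and a run without failures has $n^{O(\sqrt r)}$ calls. The other runs add at most $4^{-n}\cdot4^n=1$ to the expected number of calls. Each call costs $3^mn^{O(1)}=n^{O(\sqrt r)}$ operations apart from its recursive calls. ∎

Eigenvalues of $G$ below $1/(nN^2)$ contribute at most $1$ to $\Psi([n])$ in total. Theorem 2 therefore remains true when $r$ is the number of eigenvalues of $G$ at or above this threshold, even if $K$ has full rank.

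For comparison with [4], we restate the termination bounds as a rate. That paper scales its iterates to $f(x)=1$ and minimizes $\|x\|$, which is equivalent to (1). Given $x^0$ with $f(x^0)=1$, start Algorithm 1 from $c_i^0=\operatorname{sgn}(\phi_i^Tx^0)$. Count as one iteration a pass through lines 1–3, one candidate, or one test and flip in line 6; each costs $O(n^4)$ operations. For $k\ge1$ let $x^k=y(c)/f(y(c))$, where $c$ is the current vector after $k$ iterations. Let $x^*$ be the final point, and put $x^k=x^*$ after termination.

**Corollary 1.** *There is $\rho<1$, depending only on $n$ and $r$, such that for all $k$*
$$
\|x^k\|-\|x^*\|\le2\rho^k\big(\|x^0\|-\|x^*\|\big). \tag{10}
$$
*With the deterministic search, $1/(1-\rho)=2^{O(\sqrt{n\log n})}$. With the randomized search, $1/(1-\rho)=n^{O(\sqrt r)}$ and (10) holds with probability at least $1-4^{-n}$.*

*Proof.* From $y(c^0)^Tx^0=1$ we get $Q(c^0)\ge\|x^0\|^{-2}$. Since $f(y(c))\ge Q(c)\ge Q(c^0)$ throughout the run, every iterate satisfies $\|x^k\|\le\|x^0\|$. Let $k^*$ be the bound on the number of iterations from Theorem 1 or 2, and put $\rho=2^{-1/k^*}$. For $k\le k^*$ we have $2\rho^k\ge1$. For $k>k^*$ the left side of (10) is zero. ∎

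## 6 Worst-Case Comparison with the Fixed-Point Iteration

The algorithm of [4] picks an index $j$ maximizing $f(\phi_j)/\|\phi_j\|$, sets $x^0=\phi_j/f(\phi_j)$, and iterates
$$
c_i^k=\operatorname{sgn}(\phi_i^Tx^k),\qquad x^{k+1}=\frac{y(c^k)}{f(y(c^k))}. \tag{11}
$$
The norms $\|x^k\|$ are non-increasing, and the sequence reaches its limit $x^*$ after finitely many steps [4, Lemma 1 and Theorem 1]. We construct inputs on which this takes long, starting with an affine version of (11).

A *unit* in $\mathbb R^d$ is a pair $(v,\beta)$ with $v\ne0$. It *fires* at $z$ if $v^Tz>\beta$. For a finite list of units, let $T(z)$ be the sum of the vectors $v$ of the units that fire at $z$. Call $z$ *regular* if $v^Tz\ne\beta$ for every unit. Put $z^0=0$ and $z^{k+1}=T(z^k)$. The list has a *run of length $\tau$* if $z^0,\dots,z^\tau$ are regular, $T(z^\tau)=z^\tau$, and there are $g$ and $\gamma$ with
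$$
g^Tz^\tau>\gamma,\qquad g^Tz^k<\gamma\quad(k<\tau). \tag{12}
$$

**Lemma 6.** *For all integers $q\ge1$ and $d\ge0$, there are $3qd$ units whose vectors span $\mathbb R^d$ and which have a run of length $\tau\ge2(q+1)^d-2$.*

*Proof.* For $d=0$, take no units, $\tau=0$ and $\gamma=-1$. Given a list in $\mathbb R^d$, we use one new coordinate to restart its run $q$ times.

Write $z^*=z^\tau$. Multiply $(g,\gamma)$ by a small positive number so that $z^*+g$ is regular and $T(z^*+g)=z^*$. Replace each old unit $(v,\beta)$ by $((v,0),\beta)$. For $j=1,\dots,3q$ add the unit $\big((h_j,W),\ (j-1)W^2+\gamma_j\big)$, where
$$
(h_j,\gamma_j)=\begin{cases}(g,\ \gamma),&j\equiv1\pmod 3,\\(-z^*-g,\ -W^2/2),&j\equiv2\pmod3,\\(z^*,\ -W^2/2),&j\equiv0\pmod3.\end{cases}
$$
Choose $W>0$ so that $W^2/2$ exceeds $|\gamma|$ and all $|h_j^Tz|$ with $z\in Z=\{z^0,\dots,z^\tau,z^*+g\}$.

Consider a point $(z,lW)$ with $z\in Z$ and $l\in\{0,\dots,3q\}$. New unit $j$ fires there exactly when $h_j^Tz+(l-j+1)W^2>\gamma_j$. So it fires if $j\le l$ and does not fire if $j\ge l+2$. If $j=l+1$, it fires unless $j\equiv1\pmod3$ and $g^Tz<\gamma$. All these inequalities are strict, so the point is regular.

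Three consecutive $h_j$ sum to zero. If $l$ is a multiple of $3$, the new map therefore sends $(z^k,lW)$ to $(z^{k+1},lW)$ for $k<\tau$. If also $l<3q$, it continues with
$$
(z^*,lW)\mapsto(z^*+g,(l+1)W)\mapsto(0,(l+2)W)\mapsto(z^1,(l+3)W).
$$
The orbit of the origin first reaches the fixed point $(z^*,3qW)$ at a time $\tau'\ge\tau+q(\tau+2)$. That is, $\tau'+2\ge(q+1)(\tau+2)$.

Every earlier point of the orbit has a smaller last coordinate or equals $(z^k,3qW)$ with $k<\tau$. Appending a large positive coordinate to $g$ therefore gives a functional that separates the final point as in (12). The new vectors have a nonzero last coordinate, so the list spans $\mathbb R^{d+1}$. ∎

**Theorem 3.** *Let $r\ge2$, $n\ge3r$ and $L=\max\{2,n/(3r)\}^{r-1}$. There is an $n\times n$ kernel matrix of rank $r$ for which iteration (11), with the initialization of [4], satisfies*
$$
\|x^k\|-\|x^*\|>\tfrac12\big(\|x^0\|-\|x^*\|\big)>0\qquad\text{for all }k<L.
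$$

*Proof.* Apply Lemma 6 with $d=r-1$ and $q=\lfloor(n-3)/(3d)\rfloor\ge1$. Since $n\ge3r$, we have $q+1\ge(n-3)/(3d)\ge n/(3r)$. Hence $\tau\ge2(q+1)^d-2\ge L$.

We first add a large final step. Append the unit $(\Lambda g,\Lambda\gamma)$ with $\Lambda>0$; here $g\neq0$ because $\tau\ge1$. By (12), the points $z^0,\dots,z^\tau$ are unchanged and regular, while now $z^{\tau+1}=z^\tau+\Lambda g$. Write the units as $(v_j,\beta_j)$ for $j\le M=3qd+1$, and note that $M\le n-2$. Put
$$
P(z)=\sum_{j\le M}\max\{v_j^Tz-\beta_j,0\},\qquad E(z)=P(z)-\tfrac12\|z\|^2.
$$
Since $T(z)$ is a subgradient of the convex function $P$ at $z$, we have $E(T(z))\ge E(z)+\frac12\|T(z)-z\|^2$. The values $E(z^k)$ with $k<\tau$ do not depend on $\Lambda$, whereas the last step gains at least $\Lambda^2\|g\|^2/2$. Fix $\Lambda$ so large that $v=\sum_jv_j\ne0$ and
$$
E(z^{\tau+1})-E(0)>2\big(E(z^{\tau-1})-E(0)\big). \tag{13}
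$$

Next we pass from firing to signs. For $j\le M$ let $(b_j,\theta_j)=(v_j/2,\beta_j/2)$. For $M<j<n$ let $b_j=v/(2(n-1-M))$, and choose $\theta_j<\min_{k\le\tau+1}b_j^Tz^k$. Then, for a constant $C$,
$$
\sum_{j<n}b_j\operatorname{sgn}(b_j^Tz^k-\theta_j)=z^{k+1}\quad(k\le\tau),\qquad
\sum_{j<n}|b_j^Tz^k-\theta_j|=P(z^k)+C\quad(k\le\tau+1). \tag{14}
$$

Define feature vectors in $\mathbb R^r$ by
$$
\phi_j=(b_j,-\theta_j/\omega)\quad(j<n),\qquad\phi_n=(0,\omega).
$$
They are nonzero and span $\mathbb R^r$. Let $\omega\to\infty$ with everything else fixed. We have $f(\phi_n)/\|\phi_n\|\ge\omega$, while $f(\phi_j)/\|\phi_j\|$ stays bounded for $j<n$. So the initialization selects $\phi_n$.

We claim that $x^k$ is a positive multiple of a vector $(z^k,\omega+O(\omega^{-1}))$ for $k\le\tau+1$. This holds for $k=0$. The inner product of such a vector with $\phi_n$ is positive, and its inner product with $\phi_j$, $j<n$, is $b_j^Tz^k-\theta_j+O(\omega^{-2})$. For $k\le\tau$ the leading terms are nonzero, so (14) gives $y(c^k)=(z^{k+1},\omega+O(\omega^{-1}))$. The claim follows by induction.

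Thus $x^k=\xi/f(\xi)$ for a vector $\xi=(z^k+O(\omega^{-2}),\omega)$. By (14), $f(\xi)=\omega^2+P(z^k)+C+O(\omega^{-2})$. Also $\|\xi\|=\omega+\|z^k\|^2/(2\omega)+O(\omega^{-3})$. Therefore
$$
\|x^k\|=\omega^{-1}-\big(E(z^k)+C\big)\,\omega^{-3}+O(\omega^{-5}).
$$
For large $\omega$, inequality (13) and the monotonicity of the norms give
$$
\|x^0\|-\|x^*\|\ge\|x^0\|-\|x^{\tau+1}\|>2\big(\|x^0\|-\|x^k\|\big)\ge0
$$
for every $k\le\tau-1$. This includes all integers $k<L$. ∎

On these inputs, any $\rho$ for which iteration (11) satisfies the rate in [4], or even (10), has $1/(1-\rho)=\Omega(L)$. Taking $r=\lfloor n/3\rfloor$ gives $L\ge2^{\lfloor n/3\rfloor-1}$. The linear rate of [4] thus does not exclude an exponentially long wait for a near-optimal point.

For fixed $r$, the exponent in Theorem 3 is exact. The vector $c^k$ is determined by the face containing $x^k$ in the arrangement of the hyperplanes $\phi_i^\perp$. There are $O(n^{r-1})$ faces, and no sign vector recurs before the iteration has converged. The worst case of (11) is therefore $\Theta(n^{r-1})$ iterations, against $n^{O(\sqrt r)}$ operations for Algorithm 1.

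## 7 Conclusion

We have shown that a strict local optimum of L1-norm kernel PCA can be computed for every input in $2^{O(\sqrt{n\log n})}$ operations deterministically, and in $n^{O(\sqrt r)}$ expected operations with randomization. The fixed-point iteration can require $2^{\Omega(n)}$ steps, and $\Theta(n^{r-1})$ steps in fixed rank. Because our algorithm never loses objective value, it can be started from the output of any heuristic or approximation algorithm and keeps that method's guarantee. Further loading vectors can be obtained by the kernel deflation of [4], discarding observations whose residual is zero.

These are worst-case results. The constants in the exponents are large, and we do not claim a speedup on typical data, where the fixed-point iteration is fast. It remains open whether Theorem 2 can be derandomized, whether the exponent $\sqrt r$ can be lowered, and whether a similar bound holds when several components are optimized jointly.
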